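# Path-following Gauss-Newton scheme for square systems: complexity in terms of the two smallest singular values

Claude

*Autonomous unpublished manuscript*

We consider square systems of nonlinear equations whose Jacobian has a known Lipschitz constant $L$. If the smallest singular value of the Jacobian is at least $\sigma$, the modified Gauss-Newton method reaches the region of quadratic convergence in $O(Lf_0/\sigma^2)$ iterations, where $f_0$ is the initial residual. We present a scheme that needs $O(Lf_0/\tau+\sqrt{Lf_0}/\sigma)$ iterations, where $\tau\ge\sigma^2$ is a lower bound for the product of the two smallest singular values. Thus, when only one singular value is small, the dependence on it drops from $\sigma^{-2}$ to $\sigma^{-1}$. The estimate holds for arbitrary norms. It requires non-degeneracy only along the Newton path, and smoothness in a neighborhood of this path. For this problem class, with Euclidean norms and in large dimension, we prove that no deterministic method can improve either term by more than a constant factor.

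**Keywords:** systems of nonlinear equations, Gauss-Newton method, continuation methods, global rate of convergence, lower complexity bounds.

**AMS Subject Classification:** 65H10; 65H20; 65Y20; 90C26

## 1 Introduction

**Motivation.** Consider the system

$$F(x)=0,\qquad x\in E_1, \tag{1}$$

where $F:E_1\to E_2$ has a Lipschitz-continuous Jacobian with constant $L$. Put $f(x)=\|F(x)\|$ and $f_0=f(x_0)>0$. Nesterov [10, Theorem 4.4] proved that if the smallest singular value of $F'(x)^*$ is at least $\sigma$ on the level set $\{f\le f_0\}$, then his modified Gauss-Newton method enters the region of quadratic convergence after

$$O\left(\frac{Lf_0}{\sigma^2}\right) \tag{2}$$

iterations. He also asked whether other methods can do better. Polyak and Tremba [12] obtained the same order for a damped Newton method. Recently, Yudin and Gasnikov [15, Theorem 18] showed that (2) is optimal for methods that move in the span of the observed rows of the Jacobians. Their worst-case problem is one equation in many unknowns.

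The two factors $\sigma$ in (2) have different origins. The linear model is reliable up to a distance of order $\sigma/L$, and the residual decreases by at least $\sigma$ per unit of distance. Our starting point is that for a *square* system, $\dim E_1=\dim E_2$, one small singular value cannot cause both losses.

To see this, consider the *Newton path*, the curve through $x_0$ on which $F(x)$ stays proportional to $F(x_0)$. Let $a$ be the rate at which the residual decreases along it. Let $b$ be the smallest singular value of the Jacobian of the $n-1$ equations that define it. The curve can be followed with steps of order $b/L$. Each of $a$ and $b$ can be as small as $\sigma$. However, their product is at least a constant times $\sigma_1\sigma_2$, the product of the two smallest singular values of $F'(x)$.

Such long steps can jump over the solution. We prevent this by a second restriction on the step, which comes from the *optimal value* of the auxiliary problem of [10]. Suppose that $\sigma_1\ge\sigma$ and $\sigma_1\sigma_2\ge\tau$ along the Newton path, and that the Lipschitz condition holds, with known $L$, within distance $2\sqrt{f_0/L}$ of the path. Then the resulting scheme reaches the region of quadratic convergence in at most

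$$150\,\frac{Lf_0}{\tau}+306\,\frac{\sqrt{Lf_0}}{\sigma} \tag{3}$$

iterations, each with one evaluation of $F$ and $F'$. We can always take $\tau\ge\sigma^2$, so for $Lf_0\ge\sigma^2$ the order of (3) is never worse than (2). If $\sigma_2\ge\sqrt{Lf_0}$, it is the square root of (2).

We also prove that (3) is optimal, up to a constant factor, for deterministic methods in Euclidean spaces of large dimension. If $Lf_0$ is of the order of $\sigma_2^2$ and does not exceed $18\sigma_2^2$, this remains true for the smaller class with non-degeneracy on the whole level set.

Several of our tools are known. The Newton path and its orientation are due to Branin [2] and Smale [14]. Our step is a pseudo-arclength step of Keller [7] with one linear solve. The closest result on its conditioning is by Dickson, Kelley, Ipsen and Kevrekidis [5]. They bound the inverse of the bordered Jacobian using the gap between the two smallest singular values, but do not estimate the complexity of solving (1). Counting steps by an integral along the path goes back to Shub [13]; see also [1, 8]. Steps that stay in a ball free of roots are used in exclusion methods [4]. Our lower bounds use resisting oracles [9], hidden paths [6] and chain functions [3]; a smoothed minimum serves as the last link of the chain in [15]. To our knowledge, the step-size rule, the estimate (3) and the matching lower bound are new.

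**Contents.** Section 2 introduces the path-following iterate and proves the inequality between $ab$ and $\sigma_1\sigma_2$. Section 3 describes the method, bounds the length of its first stage by an integral, and proves quadratic convergence of the second stage. There the path may cross points with singular Jacobian. Section 4 derives (3), and Section 5 gives the lower bounds. Section 6 compares the results with earlier ones and discusses implementation.

**Notation.** The spaces $E_1$ and $E_2$ have the same dimension $n\ge2$ and carry arbitrary norms. Dual spaces and linear operators carry the induced norms, and $A^*$ is the adjoint of $A$. For $A:E_1\to E_2$ and $i=1,2$, define

$$\sigma_i(A)=\min_{\dim W=i}\ \max\{\|Ah\|:\ h\in W,\ \|h\|=1\},$$

where $W$ runs over subspaces of $E_1$. For Euclidean norms these are the two smallest singular values. For invertible $A$ we have $\sigma_1(A)=1/\|A^{-1}\|=\sigma_1(A^*)$. We write $\sigma_i(x)=\sigma_i(F'(x))$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The distance from $h$ to the line spanned by $v$ is

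$$d(h;v)=\min_{\lambda\in R}\|h-\lambda v\|.$$

## 2 Path-following iterate

Let $\mathcal F\subseteq E_1$ be a closed convex set containing $x_0$. The following assumption is in force throughout.

**Assumption 2.1** The function $F$ is differentiable on an open set containing $\mathcal F$, the operator $F'(x_0)$ is invertible, and for some $L>0$

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in\mathcal F .$$

Then $\sigma_1(\cdot)$ is $L$-Lipschitz on $\mathcal F$, and by [11, Proposition 3.2.12]

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac L2\|y-x\|^2,\qquad x,y\in\mathcal F. \tag{4}$$

The method of [10] moves to a minimizer of the convex problem

$$f_L(x)=\min_{h\in E_1}\left[\|F(x)+F'(x)h\|+\tfrac L2\|h\|^2\right]. \tag{5}$$

We use only its optimal value, through the radius

$$\rho(x)=\sqrt{f_L(x)/(2L)}\le\sqrt{f(x)/(2L)}.$$

This radius vanishes exactly at the solutions of (1).

**Lemma 2.2** *The function $\rho$ is 1-Lipschitz on $\mathcal F$. If $F'(x)$ is invertible, then*

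$$\|F'(x)^{-1}F(x)\|\le2\rho(x)+\frac{2L\rho^2(x)}{\sigma_1(x)}. \tag{6}$$

*Proof* Let $h$ be a minimizer in (5). Then $\|h\|\le2\rho(x)$ and $\|F(x)+F'(x)h\|\le2L\rho^2(x)$, which gives (6).

For $y\in\mathcal F$, put $r=\|y-x\|$ and $h'=h+x-y$. We have

$$F(y)+F'(y)h'=[F(x)+F'(x)h]+[F(y)+F'(y)(x-y)-F(x)]+[F'(y)-F'(x)]h .$$

Hence, by (4),

$$\begin{aligned}f_L(y)&\le\|F(x)+F'(x)h\|+\tfrac L2r^2+Lr\|h\|+\tfrac L2(\|h\|+r)^2\\&=f_L(x)+2Lr\|h\|+Lr^2\ \le\ 2L(\rho(x)+r)^2 .\qquad\square\end{aligned}$$

In particular, every solution in $\mathcal F$ is at distance at least $\rho(x)$ from $x$.

Now fix the direction $u=F(x_0)/f_0$ and define

$$b(x)=\min\{\|F'(x)^*s\|:\ s\in E_2^*,\ \langle s,u\rangle=0,\ \|s\|=1\}.$$

This function is $L$-Lipschitz on $\mathcal F$, and $b(x)\ge\sigma_1(x)$.

Choose bases in $E_1$ and $E_2$ such that $u$ is the first basis vector of $E_2$ and $\det F'(x_0)>0$. Then $b(x)>0$ if and only if the last $n-1$ rows of $F'(x)$ are linearly independent. Let $w(x)$ be the first column of the adjugate matrix of $F'(x)$. Its entries are the signed maximal minors of these rows, and $F'(x)w(x)=\det F'(x)\cdot u$. For $b(x)>0$, put

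$$v(x)=-\frac{w(x)}{\|w(x)\|},\qquad a(x)=\|F'(x)v(x)\|\ge\sigma_1(x).$$

The field $v$ is locally Lipschitz, and $v(x)$ spans the line $\{h:\ F'(x)h\in Ru\}$. If $\det F'(x)>0$, then

$$F'(x)v(x)=-a(x)u. \tag{7}$$

The operator $F'(x)$ induces a bijection from $E_1/Rv(x)$ onto $E_2/Ru$. The adjoint of this bijection is the restriction of $F'(x)^*$ to the annihilator of $u$. So its inverse has norm $1/b(x)$. In other words,

$$b(x)\,d(h;v(x))\le d(F'(x)h;u),\qquad h\in E_1, \tag{8}$$

with equality for some $h$ such that $d(h;v(x))=1$.

The next inequality is the source of the improvement.

**Lemma 2.3** *If $F'(x)$ is invertible, then*

$$\sigma_1(x)\sigma_2(x)\le5\,a(x)b(x). \tag{9}$$

*For Euclidean norms, the factor 5 can be replaced by 1.*

*Proof* We omit the argument $x$ and write $J=F'(x)$. The sign of $v$ is irrelevant here, so let $Jv=au$. Take $h$ giving equality in (8). After subtracting a multiple of $v$, we have $\|h\|=d(h;v)=1$ and

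$$Jh=\beta u+e,\qquad\|e\|=b,$$

for some $\beta\in R$. If $\|\lambda h+\mu v\|=1$, then $|\lambda|\le1$, and hence $|\mu|\le2$. Using the plane spanned by $h$ and $v$ in the definition of $\sigma_2$, we get

$$\sigma_2\le|\beta|+b+2a .$$

Next, the vector $z=h-(\beta/a)v$ satisfies $Jz=e$, $\|z\|\ge1$ and $|\beta|/a\le\|z\|+1\le2\|z\|$. Since $\sigma_1\le b/\|z\|$, we obtain $\sigma_1\le b$ and $\sigma_1|\beta|\le2ab$. Together with $\sigma_1\le a$, this gives

$$\sigma_1\sigma_2\le\sigma_1|\beta|+\sigma_1b+2\sigma_1a\le5ab .$$

In the Euclidean case, $h\perp v$ and $e\perp u$. So, in orthonormal bases, the restriction of $J$ to our plane is triangular with diagonal $(a,b)$. Its two singular values have product $ab$, and they are not smaller than $\sigma_1$ and $\sigma_2$ respectively. $\square$

Define the local scale

$$\ell(x)=\min\{b(x)/L,\ \rho(x)\}.$$

It is 1-Lipschitz on $\mathcal F$. For $x\in\mathcal F$ with $\ell(x)>0$, choose $g\in E_1^*$ with $\|g\|=\langle g,v(x)\rangle=1$. The *path-following iterate* is

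$$\boxed{P(x)=x+h,\quad\text{where}\quad F(x)+F'(x)h\in Ru,\quad\langle g,h\rangle=\tfrac1{20}\ell(x).} \tag{10}$$

The first condition defines a line parallel to $v(x)$, and the second selects one point of it.

If $\langle g,z\rangle=0$, then $|\lambda|\le\|z-\lambda v(x)\|$ for every $\lambda$, so $\|z\|\le2d(z;v(x))$. In view of (8),

$$\langle g,z\rangle=0\quad\Longrightarrow\quad\|z\|\le\frac2{b(x)}\,d(F'(x)z;u). \tag{11}$$

## 3 Path-following process

We study the following method.

$$\boxed{\begin{array}{l}\textbf{Path-following Gauss-Newton method}\\[3pt]\textbf{Initialization: }\text{Choose }x_0\text{ and set }u=F(x_0)/f_0.\\[3pt]\textbf{Stage 1: }\text{While }\sigma_1(x_k)<10L\rho(x_k),\text{ set }x_{k+1}=P(x_k).\\\quad\text{Let }N\text{ be the first index violating this inequality.}\\[3pt]\textbf{Stage 2: }\text{For }k\ge N,\text{ set }x_{k+1}=x_k-F'(x_k)^{-1}F(x_k).\end{array}} \tag{12}$$

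The *Newton path* is the solution of

$$\gamma'(s)=v(\gamma(s)),\qquad\gamma(0)=x_0 .$$

It has unit speed, and $F(\gamma(s))=t(s)u$ for a scalar function $t$ with $t(0)=f_0$.

**Assumption 3.1** The Newton path exists on an interval $[0,S]$, with $b(\gamma(s))>0$. The number $S$ is the first zero of $t$, and $F'(\gamma(S))$ is invertible. Moreover, with $\bar f=\max_{[0,S]}t$,

$$B\left(\gamma(s),2\sqrt{\bar f/L}\right)\subseteq\mathcal F,\qquad s\in[0,S].$$

We suppose this to hold in the rest of the section. Lemma 4.2 below gives a sufficient condition. Let us show that one step (10) is enough to stay close to the path.

**Lemma 3.2** *Let $x\in\mathcal F$, $\ell=\ell(x)>0$, and $\|x-\gamma(s)\|\le\ell/80$ for some $s\in[0,S]$. Then $x_+=P(x)$ belongs to $\mathcal F$ and $\ell(x_+)>0$. Moreover, there is $s_+\in[s+\frac3{80}\ell,\,S)$ such that*

$$\|x_+-\gamma(s_+)\|\le\tfrac1{80}\ell(x_+),\qquad\gamma([s,s_+])\subseteq B(x,\ell/10).$$

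*Proof* Since $\frac1{80}+\frac1{12}<\frac1{10}$, the points $\gamma(s+r)$ with $0\le r\le\min\{\ell/12,S-s\}$ lie in $B(x,\ell/10)$. By Lemma 2.2, $\|\gamma(S)-x\|\ge\rho(x)\ge\ell$. Hence $s+\ell/12<S$.

Let $y\in\mathcal F\cap B(x,\ell/10)$. Then $b(y)\ge0.9\,b(x)>0$. Since $F'(y)v(y)\in Ru$, inequality (8) gives

$$d(v(y);v(x))\le\frac{\|(F'(x)-F'(y))v(y)\|}{b(x)}\le\frac{L\ell}{10\,b(x)}\le0.1 .$$

Thus $v(y)=\lambda v(x)+e$ with $\|e\|\le0.1$ and $|\lambda|\ge0.9$, so $|\langle g,v(y)\rangle|\ge0.8$. The set of such points $y$ is convex and contains $x$. By continuity, $\langle g,v(y)\rangle\ge0.8$.

Therefore the function $\xi(r)=\langle g,\gamma(s+r)-x\rangle$ satisfies $|\xi(0)|\le\ell/80$ and $0.8\le\xi'(r)\le1$ on $[0,\ell/12]$. Since $\frac{0.8}{12}-\frac1{80}>\frac1{20}$, there is $r\in[\frac3{80}\ell,\frac1{12}\ell]$ with $\xi(r)=\ell/20$.

Put $s_+=s+r$, $y=\gamma(s_+)$ and $z=y-x_+$. Then $\langle g,z\rangle=0$. Both $F(y)$ and $F(x)+F'(x)(x_+-x)$ are multiples of $u$. So, by (4),

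$$d(F'(x)z;u)\le\|F(x)+F'(x)(y-x)-F(y)\|\le\frac{L\ell^2}{200}.$$

Now (11) gives $\|z\|\le\ell/100$.

Since $0.9\,\ell\le\rho(y)\le\sqrt{\bar f/(2L)}$, we conclude that $x_+\in\mathcal F$. Finally, $\|x_+-x\|\le0.11\,\ell$. Hence $\ell(x_+)\ge0.89\,\ell$ and $\|z\|\le\ell(x_+)/80$. $\square$

Denote

$$\Gamma=\{s\in[0,S]:\ \sigma_1(\gamma(s))\le12L\rho(\gamma(s))\}.$$

This set is compact and does not contain $S$. So $\ell(\gamma(s))$ is bounded away from zero on it.

**Theorem 3.3** *Under Assumptions 2.1 and 3.1, Stage 1 of method (12) is well defined and finite, with*

$$N\le30\int_\Gamma\left(\frac L{b(\gamma(s))}+\frac1{\rho(\gamma(s))}\right)ds. \tag{13}$$

*Proof* We have $x_0=\gamma(0)$ and $\ell(x_0)>0$. By induction, Lemma 3.2 applies at every iteration of Stage 1. It gives numbers $0=s_0<s_1<\dots$ with $\|x_k-\gamma(s_k)\|\le\ell(x_k)/80$.

Let $k$ be an iteration of Stage 1, and let $y=\gamma(s)$ with $s\in[s_k,s_{k+1}]$. Then $\|y-x_k\|\le\ell(x_k)/10\le\rho(x_k)/10$. Consequently,

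$$\sigma_1(y)\le10.1\,L\rho(x_k),\qquad\rho(y)\ge0.9\,\rho(x_k),\qquad\ell(y)\le1.1\,\ell(x_k).$$

The first two inequalities show that $[s_k,s_{k+1}]\subseteq\Gamma$. The third gives

$$\int_{s_k}^{s_{k+1}}\frac{ds}{\ell(\gamma(s))}\ge\frac3{80\cdot1.1}>\frac1{30}.$$

It remains to sum over $k$ and use $1/\ell\le L/b+1/\rho$. $\square$

The second stage is analyzed by the usual Kantorovich argument.

**Theorem 3.4** *Under Assumptions 2.1 and 3.1, Stage 2 is well defined and converges to a solution of (1). Moreover,*

$$f(x_{N+j+1})\le2\bar f\cdot16^{\,1-2^j},\qquad j\ge0. \tag{14}$$

*Proof* Put $\rho=\rho(x_N)$. By Lemma 3.2, $\rho>0$ and $\|x_N-\gamma(s_N)\|\le\rho/80$. Hence $\rho\le\frac{80}{79}\sqrt{\bar f/(2L)}$, and Assumption 3.1 gives $B(x_N,2.64\rho)\subseteq\mathcal F$.

Let $r_j$ be the length of the Newton step at $x_{N+j}$, and let $\alpha_j=Lr_j/\sigma_1(x_{N+j})$. Since $\sigma_1(x_N)\ge10L\rho$, inequality (6) yields $r_0\le2.2\rho$ and $\alpha_0\le\frac14$.

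Suppose that $\alpha_j\le\frac14$ and that $r_i\le6^{-i}r_0$ for $i\le j$. Then $\|x_{N+j+1}-x_N\|\le\frac65r_0\le2.64\rho$, so the new point is in $\mathcal F$. Therefore

$$f(x_{N+j+1})\le\tfrac L2r_j^2,\qquad\sigma_1(x_{N+j+1})\ge(1-\alpha_j)\,\sigma_1(x_{N+j}).$$

It follows that

$$r_{j+1}\le\frac{\alpha_jr_j}{2(1-\alpha_j)}\le\tfrac23\alpha_jr_j\le\tfrac16r_j,\qquad\alpha_{j+1}\le\frac{\alpha_j^2}{2(1-\alpha_j)^2}\le\alpha_j^2 .$$

By induction, the sequence converges, $\alpha_j\le4^{-2^j}$, and $r_j\le4^{1-2^j}r_0$. Since $\frac L2r_0^2\le2\bar f$, we get (14). $\square$

## 4 Global rate of convergence

To turn (13) into an explicit bound, we need non-degeneracy along the path.

**Assumption 4.1** There are positive $\sigma$ and $\tau$ such that

$$\sigma_1(\gamma(s))\ge\sigma,\qquad\sigma_1(\gamma(s))\,\sigma_2(\gamma(s))\ge\tau,\qquad s\in[0,S].$$

The second inequality is not an extra restriction, since it holds with $\tau=\sigma^2$. Under this assumption, $\det F'(\gamma(s))$ stays positive. By (7),

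$$t'(s)=-a(\gamma(s))\le-\sigma. \tag{15}$$

So $\bar f=f_0$, and we can parametrize the path by $t\in[0,f_0]$.

The following standard fact links our assumptions with those of [10]. Denote

$$\mathcal N=\{x\in\mathcal F:\ F(x)=tu\text{ for some }t\in[0,f_0]\}.$$

**Lemma 4.2** *Suppose that $\sigma_1(x)\ge\sigma>0$ and $B(x,2\sqrt{f_0/L})\subseteq\mathcal F$ for all $x\in\mathcal N$. Then Assumption 3.1 holds and $\gamma([0,S])\subseteq\mathcal N$.*

*Proof* The field $v$ is locally Lipschitz on the open set $\{x\in\operatorname{int}\mathcal F:\det F'(x)\ne0\}$, which contains the closed set $\mathcal N$. Consider the maximal solution $\gamma$ in this open set. As long as $t(s)\ge0$, it lies in $\mathcal N$ and satisfies (15). Hence it stays in the compact set $\mathcal N\cap B(x_0,f_0/\sigma)$. So it extends until $t$ vanishes, which happens at some $S\le f_0/\sigma$. $\square$

We can now prove the main result.

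**Theorem 4.3** *Let the square system (1) satisfy Assumptions 2.1, 3.1 and 4.1. Then the length of Stage 1 of method (12) satisfies*

$$N\le150\,L\int_0^{f_0}\frac{dt}{\sigma_1\sigma_2}+153\sqrt L\int_0^{f_0}\frac{dt}{\sigma_1\sqrt t}\ \le\ 150\,\frac{Lf_0}\tau+306\,\frac{\sqrt{Lf_0}}\sigma, \tag{16}$$

*where $\sigma_1$ and $\sigma_2$ are taken at the point of the path with residual $t$. For Euclidean norms, 150 can be replaced by 30. For any $\epsilon\in(0,f_0)$, the method finds a point with $f(x)\le\epsilon$ in at most*

$$N+1+\left\lceil\log_2\left(1+\log_{16}\frac{2f_0}\epsilon\right)\right\rceil$$

*iterations.*

*Proof* By (15), $ds=-dt/a$. Therefore Lemma 2.3 gives

$$\int_\Gamma\frac{L\,ds}b\le L\int_0^{f_0}\frac{dt}{ab}\le5L\int_0^{f_0}\frac{dt}{\sigma_1\sigma_2},$$

with the factor 1 instead of 5 in the Euclidean case.

For the second term of (13), let $x=\gamma(s)$ with $s\in\Gamma$. By (7), $\|F'(x)^{-1}F(x)\|=t/a$. By (6) and the definition of $\Gamma$,

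$$\frac ta\le2\rho+\frac{2L\rho^2}{\sigma_1}\le\frac{26L\rho^2}{\sigma_1}.$$

Since $a\ge\sigma_1$, we get $(a\rho)^2\ge a\sigma_1t/(26L)\ge\sigma_1^2t/(26L)$. Hence

$$\int_\Gamma\frac{ds}\rho\le\sqrt{26L}\int_0^{f_0}\frac{dt}{\sigma_1\sqrt t}.$$

As $30\sqrt{26}<153$, inequality (16) follows from (13). The last statement follows from (14). $\square$

For the level-set class we can also state the bound in terms of the distance to a solution.

**Corollary 4.4** *Let Assumption 2.1 hold. Suppose that every $x\in\mathcal F$ with $f(x)\le f_0$ satisfies*

$$\sigma_1(x)\ge\sigma>0,\qquad\sigma_1(x)\sigma_2(x)\ge\tau>0,\qquad B\left(x,2\sqrt{f_0/L}\right)\subseteq\mathcal F .$$

*Then the conclusions of Theorem 4.3 hold. Further, let $D$ be the distance from $x_0$ to the set of solutions in $\mathcal F$, and let $h$ be a minimizer in (5) at $x_0$. If method (12) is started from $x_0+h$, then the total number of iterations before Stage 2 is at most*

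$$1+150\,\frac{L^2D^2}\tau+306\,\frac{LD}\sigma. \tag{17}$$

*Proof* The first statement follows from Lemma 4.2. Since $\|h\|\le\sqrt{2f_0/L}$, we have $x_0+h\in\mathcal F$. By (4), $f(x_0+h)\le f_L(x_0)$. Let $x^*\in\mathcal F$ be a nearest solution. Substituting $0$ and $x^*-x_0$ in (5), we get $f_L(x_0)\le\min\{f_0,LD^2\}$. If $x_0+h$ is not already a solution, we apply Lemma 4.2 and Theorem 4.3 with this starting point. $\square$

## 5 Lower complexity bounds

In this section $\mathcal F=E_1=E_2=R^n$, with the standard Euclidean norm and basis $e_1,\dots,e_n$. Fix positive $L$, $f_0$ and $\mu_1\le\mu_2$. Let $\mathcal P$ be the class of pairs $(F,x_0)$ with $f(x_0)=f_0$ that satisfy Assumptions 2.1 and 3.1 and the inequalities

$$\sigma_1(x)\ge\mu_1,\qquad\sigma_2(x)\ge\mu_2 \tag{18}$$

along the Newton path. Let $\mathcal P_0\subseteq\mathcal P$ consist of the pairs for which (18) holds on the whole level set $\{f\le f_0\}$. Theorem 4.3 applies to $\mathcal P$ with $\sigma=\mu_1$ and $\tau=\mu_1\mu_2$.

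A call of the oracle at $x$ returns $F(x)$ and $F'(x)$. A deterministic method knows $x_0$ and the parameters of the class. It chooses each test point as an arbitrary function of the previous answers. Its output counts as a test point.

**Theorem 5.1** *Let $n\ge2+\frac{Lf_0}{300\mu_1\mu_2}$. For every deterministic method there is a problem in $\mathcal P$ on which it needs at least*

$$\max\left\{\frac{Lf_0}{2376\,\mu_1\mu_2},\ \frac{\sqrt{Lf_0}}{16\,\mu_1}-1\right\} \tag{19}$$

*calls to find a point with $f(x)\le f_0/2$. If $Lf_0\le18\mu_2^2$, then the first term of (19) is also a lower bound for $\mathcal P_0$.*

For the first term we use a system whose Newton path is a staircase with rounded corners. Define

$$q(\theta)=\begin{cases}0,&\theta\le-\frac14,\\(\theta+\frac14)^2,&|\theta|\le\frac14,\\\theta,&\theta\ge\frac14.\end{cases}$$

The derivative $q'$ is 2-Lipschitz, and $q(\theta)-q(-\theta)=\theta$.

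Define $\psi$ by $\psi(0)=0$ and the following continuous derivative: $\psi'=0$ outside $[\frac1{64},\frac{63}{64}]$, $\psi'=1$ on $I=[\frac3{64},\frac{61}{64}]$, and $\psi'$ is affine on the two remaining intervals. Then $\psi'$ is 32-Lipschitz, $0\le\psi\le\frac{15}{16}$, and $\psi(\frac12)=\frac{15}{32}$.

Let $0<\delta\le1$, $r\ge\delta$ and $p=\lceil3r/\delta\rceil\le n$. Denote the coordinates of $z\in R^n$ by $z_j$, and put $\theta_j=z_j+z_{j+1}-1$. Define $G:R^n\to R^n$ by

$$\begin{aligned}G_1(z)&=r+\delta\Big(\tfrac{15}{32}-\sum_{j=1}^p\psi(z_j)\Big),\\G_{j+1}(z)&=z_{j+1}-q(\theta_j),&&1\le j<p,\\G_j(z)&=z_j,&&j>p.\end{aligned}$$

**Lemma 5.2**

1. *We have $G(\frac12e_1)=re_1$, and $G'$ is 33-Lipschitz.*
2. *If $|G_1(z)|\le r$ and $|G_j(z)|\le\frac1{64}$ for $2\le j\le p$, then $\sigma_1(G'(z))\ge\delta/6$ and $\sigma_2(G'(z))\ge1/\sqrt2$.*
3. *Let $1\le i<p$ and $z_{i+1}=\dots=z_p=0$. Then $G_1(z)>r-\delta i$. Near $z$, the map $y\mapsto G(y)-y$ depends only on the first $i+1$ coordinates, and only its first $i+1$ components can be nonzero.*

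*Proof* 1. The value of $G$ is found by substitution. The first row of $G'$ is 32-Lipschitz. The difference of rows $2,\dots,p$ at points $z$ and $y$ is a product of two matrices. One is diagonal, with entries at most $2\sqrt2\|z-y\|$ in absolute value. The other is bidiagonal, with norm at most 2. It remains to note that $32^2+(4\sqrt2)^2<33^2$.

2. For $1\le i<p$, put $\eta_i=G_{i+1}(z)$, so that $|\eta_i|\le\frac1{64}$. We have

$$z_{i+1}=q(\theta_i)+\eta_i,\qquad1-z_i=q(-\theta_i)+\eta_i. \tag{20}$$

Hence $q(\theta_i)+q(-\theta_{i+1})\ge1-\frac1{32}$ for $i\le p-2$. So $\theta_i\le\frac14$ implies $\theta_{i+1}<-\frac14$.

Let $j$ be the first index in $\{1,\dots,p-1\}$ with $\theta_j\le\frac14$, and let $j=p$ if there is none. Then $\theta_i>\frac14$ for $i<j$, and $\theta_i<-\frac14$ for $j<i<p$. By (20),

$$|1-z_i|\le\tfrac1{64}\quad(i<j),\qquad|z_i|\le\tfrac1{64}\quad(j+1<i\le p). \tag{21}$$

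If $j<p$, put $\alpha=q'(\theta_j)\in[0,1]$. The last $n-1$ rows of $G'(z)$ are then

$$-e_1,\ \dots,\ -e_{j-1},\quad(1-\alpha)e_{j+1}-\alpha e_j,\quad e_{j+2},\ \dots,\ e_n .$$

Their kernel is spanned by $k=(1-\alpha)e_j+\alpha e_{j+1}$. If $j=p$, the rows are $-e_1,\dots,-e_{p-1},e_{p+1},\dots,e_n$, and we put $k=e_p$.

In both cases these rows are orthogonal, with norms at least $1/\sqrt2$. Every plane contains a unit vector orthogonal to $k$. Thus $\sigma_2(G'(z))\ge1/\sqrt2$.

The first row of $G'(z)$ is $-\delta c$, where $c=\sum_{i\le p}\psi'(z_i)e_i$ has nonnegative entries. By (21), $\|c\|\le\sqrt2$. Let us show that

$$\langle c,k\rangle\ge\tfrac12. \tag{22}$$

If $j<p$ and $\theta_j\ge0$, then $\alpha\ge\frac12$. Also $z_{j+1}\in[\frac3{64},\frac{17}{64}]\subset I$ by (20), and (22) follows.

In the other cases, the coefficient of $e_j$ in $k$ is at least $\frac12$. So it is enough to check that $z_j\in I$.

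- If $j<p$, then $\theta_j<0$, and (20) gives $1-z_j\ge\frac1{16}-\frac1{64}$. Hence $z_j\le\frac{61}{64}$.
- If $j=p$ and $z_p>\frac{61}{64}$, then $\sum\psi(z_i)\ge\frac{15}{16}p-\frac1{64}$ by (21). So $G_1(z)\le r-\frac{45}{16}r+\frac{31}{64}\delta<-r$, a contradiction.
- If $j>1$, then (20) gives $z_j\ge\frac14-\frac1{64}>\frac3{64}$.
- If $j=1$ and $z_1<\frac3{64}$, then $z_2\le\frac5{64}$ by (20), and $\sum\psi(z_i)\le\frac18$ by (21). So $G_1(z)>r$, a contradiction.

This proves (22).

Now write $h=h'+\lambda k/\|k\|$ with $h'\perp k$. Let $G'(z)h=y=(y_1,\bar y)$, where $\bar y\in R^{n-1}$. Then $\|h'\|\le\sqrt2\|\bar y\|$. Since $\|k\|\le1$, inequality (22) gives $|\lambda|/2\le|y_1|/\delta+2\|\bar y\|$. Therefore

$$\|h\|\le\frac2\delta|y_1|+(4+\sqrt2)\|\bar y\|\le\frac6\delta\|y\| .$$

3. This follows because $\psi\le\frac{15}{16}$, $\psi$ vanishes near $0$, and $q$ vanishes near $-1$. $\square$

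*Proof of Theorem 5.1* We begin with the first term of (19). Put

$$\delta=\frac{\mu_1}{\mu_2},\qquad\lambda=\frac{198\mu_2}L,\qquad\kappa=\frac{1188\mu_2^2}L,\qquad r=\frac{f_0}\kappa,\qquad K=\left\lfloor\frac r{2\delta}\right\rfloor .$$

Note that $r/(2\delta)$ is the first term of (19). We may assume $K\ge1$. Then $r\ge\delta$, $K<p$, and $p+K\le1+3.5\,r/\delta\le n$.

For an orthogonal matrix $U$ with columns $u_1=e_1,u_2,\dots,u_n$, define

$$F_U(x)=\kappa\,U\,G(U^Tx/\lambda),\qquad x_0=\tfrac\lambda2e_1 .$$

We have $\kappa/\lambda=6\mu_2$ and $33\kappa/\lambda^2=L$. By Lemma 5.2, the Jacobian of $F_U$ is $L$-Lipschitz, $F_U(x_0)=f_0e_1$, and (18) holds on $\mathcal N$. So $(F_U,x_0)\in\mathcal P$ by Lemma 4.2. If $Lf_0\le18\mu_2^2$, then $r\le\frac1{64}$. In that case Lemma 5.2 covers the whole level set, and $(F_U,x_0)\in\mathcal P_0$.

We choose $U$ during the run of the method. When the $i$-th test point $y^i$ arrives, $1\le i\le K$, we choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to $y^1,\dots,y^i$. We also commit to choosing $u_{i+2},\dots,u_p$ orthogonal to these test points. This is possible because $n\ge p+K$.

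By item 3 of Lemma 5.2, the answer at $y^i$ is determined by $y^i$ and $u_1,\dots,u_{i+1}$. Hence all answers agree with the final matrix $U$. The same item gives

$$\|F_U(y^i)\|>\kappa(r-\delta i)\ge f_0/2,\qquad i\le K .$$

So the method needs at least $K+1>r/(2\delta)$ calls.

For the second term, let now $K=\lfloor\sqrt{Lf_0}/(16\mu_1)\rfloor$. Again we may assume $K\ge1$. Consider the systems

$$F(z)=(\chi(z_1),\ \mu_2z_2,\ \dots,\ \mu_2z_n),\qquad x_0=0 .$$

Let $\chi_0(t)=f_0-\mu_1t$ for $t\le f_0/(4\mu_1)$. After this point, let its slope increase at rate $L$ until it reaches zero, and then remain zero. Then $\chi_0\ge\frac34f_0-\frac{\mu_1^2}{2L}>\frac12f_0$. We answer the first $K-1$ calls using $\chi=\chi_0$.

The segment $[0,f_0/(4\mu_1)]$ contains $K$ disjoint open intervals of length $4\sqrt{f_0/L}$. One of them contains the first coordinate of none of these test points. Let $\omega$ be the continuously differentiable function that vanishes outside this interval and has second derivative $L,-L,-L,L$ on its four quarters. On the left half of the interval, $\omega$ increases from $0$ to $f_0$.

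The choice $\chi=\chi_0-\omega$ agrees with all the answers, and $\chi'$ is $L$-Lipschitz. The function $\chi$ is negative at the midpoint of the interval, and $\chi'\le-\mu_1$ up to that point. So the Newton path is the segment of the first axis from $0$ to the first zero of $\chi$, and (18) holds on it. This problem belongs to $\mathcal P$, and the method needs at least $K$ calls on it. $\square$

## 6 Discussion

### 6.1 Comparative analysis for scheme (12)

Let $Lf_0\ge\mu_1^2$, and let $n$ be as in Theorem 5.1. By Theorems 4.3 and 5.1, the deterministic complexity of halving the residual on $\mathcal P$ is

$$\Theta\left(\frac{Lf_0}{\mu_1\mu_2}+\frac{\sqrt{Lf_0}}{\mu_1}\right). \tag{23}$$

Any higher accuracy costs only an additional double logarithm. On $\mathcal P_0$, which is contained in the class studied in [10], the estimates of [10, 12, 15] have order $Lf_0/\mu_1^2$. The gain in (23) is a factor of order

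$$\frac{\min\{\mu_2,\sqrt{Lf_0}\}}{\mu_1}.$$

In terms of $\zeta_i=LD/\mu_i$, the bound $1+6\zeta_1^2$ of [10, (31)] is replaced by the bound $O(1+\zeta_1+\zeta_1\zeta_2)$ of (17).

This gain cannot be obtained by a better analysis of the method of [10] with a fixed lower bound $L_0$ on its proximal parameter. Indeed, consider the Euclidean problem $F(x)=\operatorname{diag}(\mu_1,\mu_2,\dots,\mu_2)x-f_0e_1$ with $x_0=0$. Each step of that method goes along $e_1$ and has length at most $\mu_1/L_0$. So halving the residual takes at least $L_0f_0/(2\mu_1^2)$ steps.

The restriction to square systems cannot simply be dropped. The lower bound $\lfloor Lf_0/(51\sigma^2)\rfloor$ of [15, Theorem 18], for reaching a residual below $17\sigma^2/L$, is attained on one equation in many unknowns. Let us append the equation $\mu_2y=0$ in a new unknown $y$, with $\mu_2\ge\sigma$. This makes the second singular value as large as we like, and it does not help the methods considered there.

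Our scheme has some costs compared with [10]. It needs an upper estimate of $L$, and its absolute constants are larger. It need not decrease $f$ at each step, which is why $\mathcal F$ must contain a neighborhood of the path. Finally, for the smaller class $\mathcal P_0$ we have proved the optimality of (23) only when $Lf_0/\mu_2^2$ lies between a positive constant and 18. This already shows that the dependence $1/\mu_1$ cannot be improved on $\mathcal P_0$ in general. We do not determine the complexity of $\mathcal P_0$ for the other values of the parameters.

### 6.2 Implementation issues

Each iteration of (12) calls the oracle once. Once $v(x)$, $g$ and $\ell(x)$ are known, the step (10) is found from the non-degenerate linear system

$$F'(x)h-\lambda u=-F(x),\qquad\langle g,h\rangle=\tfrac1{20}\ell(x)$$

in the unknowns $h\in E_1$ and $\lambda\in R$. The method does not use $\sigma$, $\tau$ or $D$.

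For the standard Euclidean norms we have $g=v(x)$. Let the columns of $Z$ form an orthonormal basis of $u^\perp$. One singular-value decomposition of $Z^TF'(x)$ gives $b(x)$ and $\pm v(x)$, and one determinant fixes the sign. A decomposition of $F'(x)$ gives $\sigma_1(x)$. The value $f_L(x)$ is found from the one-dimensional convex problem in [10, Lemma 5.1]. So an iteration costs $O(n^3)$ operations plus the same one-dimensional search as in the modified Gauss-Newton method.

For other norms, problem (5) remains convex. However, $b(x)$ and $\sigma_1(x)$ are reciprocals of operator norms, which may be expensive to compute. In that case (16) should be read as a bound on the number of oracle calls.
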